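# Exact Asymptotic Trade-offs between Table Size, Stickiness and Load Balance in Large-Scale Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher that keeps flows sticky must remember its routing decisions. We ask which decisions are cheapest to remember, and how much they cost. The model has Poisson flow arrivals, exponential durations and ideal hashing. Only the forwarding table is charged for, and it may be any function of the flow key. The number of servers grows large first, followed by the mean number $\rho$ of flows per server.

Suppose that no server may carry more than $h>\rho$ flows, and that a fraction $\epsilon$ of the flows may lose stickiness. Put $\Gamma=h-(1-\epsilon)\rho$. For $1\ll\Gamma\ll\sqrt\rho$, we prove that the smallest table has $(\pi+o(1))/\Gamma$ nats per flow. An optimal scheme compares the ratio of the free capacities of two servers with a hashed threshold. For vanishing stickiness violation, we also characterize the optimal constant for a general class of imbalance metrics. In particular, a mean load difference $D$ between servers, with $1\ll D\ll\sqrt\rho$, costs $(2+o(1))/D$ bits per flow. This is attained by applying the power-of-two policy to a hashed subset of the flows.

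## I. Introduction

Data center load balancers have to spread flows evenly and send all packets of a flow to the same server. Static hashing meets the second requirement without storage. However, with $\rho$ flows per server it leaves load fluctuations of order $\sqrt\rho$, which show up as packet delay. State-dependent assignment suppresses these fluctuations, but its decisions must be stored for as long as the flows last.

Liang and Borst [1] studied the trade-off between delay and stickiness violation for several flow-level schemes. Since a full flow table does not scale, they also proposed a table of hash bins, whose size they chose by simulation. This suggests a question that does not depend on the architecture. What is the smallest forwarding table of any kind that supports given levels of balance and stickiness, and which assignment rule achieves it?

The systems literature offers several ways to shrink the table. Concury [2] stores assignments without their keys, and JET [3] tracks only the connections that changes in the server pool could break. Known lower bounds on dispatcher memory [4], [5] concern a different resource, namely what the dispatcher knows about the loads when it decides. Here the loads are fully known, and the cost lies in reproducing the decision for later packets.

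The closest results come from perfect hashing. Groot Koerkamp et al. [6] determined the space needed to map a static key set to buckets of bounded capacity. With $\rho$ keys and $1\le\Gamma\ll\sqrt\rho$ spare slots per bucket, it is $\Theta(\log(\sqrt\rho/\Gamma))$ bits per bucket. For changing key sets whose members may not move, Demaine et al. [7] and Bender et al. [8] proved space bounds for unit-capacity slots and worst-case update sequences, up to constant factors. We know of no earlier sharp constant for sticky assignment to servers of large capacity.

In this paper we find such constants when the permitted load variation is large but $o(\sqrt\rho)$. For a load threshold, the cost is asymptotically $\pi\rho/\Gamma$ nats per server, far above the static cost. For a general imbalance metric, we show that it is asymptotically optimal to choose among a few hashed candidates by a memoryless rule and store the choices at their entropy. For the mean load difference, the $(1+\beta)$-choice rule of [9] is an optimal one.

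Several ideas have precedents. The lower bound in [7] already exploits the fact that a stable table reveals its history. Storing values without keys at close to their entropy is the compressed retrieval problem [10]. The optimality of memoryless rules parallels a theorem of Neuhoff and Gilbert on causal source codes [11]. The scores in our lower bound act as the adjoint processes of convex stochastic control [12].

Section II sets out the model and the metrics. Section III gives a lower bound for all schemes and a general construction. Section IV treats imbalance metrics, Section V treats load thresholds, and Section VI concludes. The longer proofs are in the appendix.

## II. Preliminaries

### A. Model Description

We use the flow model of [1], with the mean flow duration as the time unit. There are $n$ servers. Flows arrive as a Poisson process of rate $N=n\rho$ and have independent exponential durations. Each flow has an independent *key*, uniform on $[0,1]$. A key can be split into countably many independent uniform variables, so hashing is ideal.

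A *scheme* consists of a controller and a finite family $\mathcal T$ of measurable maps from keys to servers, called *tables*. Its *size* is $M=\ln|\mathcal T|$ nats, or $M/\ln2$ bits. At time $t$, packets with key $x$ go to server $f_t(x)$, where $f_t\in\mathcal T$. For example, a scheme with $m$ hash bins has $n^m$ tables.

The controller sees the entire past and may randomize, but does not know residual durations. It may discard flows. It may also change the table at any time, even between seeing a new key and forwarding its first packet. Its own memory and computation are free.

Let $g_t(x)$ be the server to which a flow with key $x$ would first be sent if it arrived at time $t$. For a flow that would be discarded at once, any nominal server will do. The process $g$ is predictable. All schemes are considered in steady state, jointly stationary with the traffic.

### B. Performance Metrics

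*1) Stickiness.* A flow is *active* until its duration expires, even if it has been discarded. An active flow is *intact* if it has been neither moved nor discarded. The violation probability $\epsilon$ is the fraction of flows that are moved or discarded at least once. Since durations are memoryless, Little's law gives
$$\mathbb E[\text{number of active flows that are not intact}]=\epsilon N.\tag{1}$$

*2) Load balance.* A scheme has *threshold* $h$ if no server ever carries more than $h$ flows. In [1], packet-level performance at a server with $i$ flows is described by a function $G(i)$. If $G$ is increasing, as for the delay tail probability, a threshold guarantees the level $G(h)$.

For a softer criterion, let $s_i$ be the stationary probability that a uniformly chosen server carries at least $i$ flows. An *imbalance function* is a concave function $F$ on $[0,1]$ that vanishes at both endpoints and is positive in between. Put
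$$D_F=\sum_{i\ge1}F(s_i).$$
For $F(s)=2s(1-s)$, this is the *mean load difference* $\mathbb E|X-X'|$ of two independent samples from the load distribution.

*3) Scalability.* Consider sequences of schemes with $\rho$ fixed and $n\to\infty$, having sizes $M_n$ and violation probabilities $\epsilon_n$.

- $b(\rho,h,\epsilon)$ is the infimum of $\limsup M_n/n$ over sequences with threshold $h$ and $\limsup\epsilon_n\le\epsilon$.
- $b_F(\rho,D)$ is the same infimum over sequences with $\epsilon_n\to0$ and $\limsup D_F\le D$.

## III. General Bounds on the Table Size

### A. A Lower Bound for All Schemes

Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. A *score* is an integrable $C^1$ function $R$ on $(0,1)$ with $R'>0$. It is *admissible* if every finite probability vector $\alpha$ satisfies
$$\mathbb E\max_a\{R(U_a)+\ln\alpha_a\}\le\int_0^1R.\tag{2}$$
Informally, a choice among independent servers cannot gain more score than it takes nats to record.

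**Theorem 1.** *Fix an imbalance function $F$ and an admissible score $R$. Consider any sequence of schemes, with $n$ arbitrary, and numbers $D\to\infty$ such that $D=o(\sqrt\rho)$ and $\epsilon=O(D/\rho)$. Suppose that $D_F\le D$ when only intact flows are counted. Then*
$$\liminf\frac{MD}{N}\ge\Big(\int_0^1\sqrt{F(s)R'(s)}\,ds\Big)^2.$$

*Proof.* See Appendix A. ∎

**Lemma 1.** *The following two scores are admissible:*
$$R_{\rm I}(s)=(\ln2)\ln\frac{s}{1-s},\qquad R_{\rm II}(s)=\ln\ln\frac1{1-s}.$$

*Proof.* See Appendix B. ∎

### B. Tables for Local Rules

A *local rule* derives from each key a *type* $T$ with finitely many values, uniform candidate servers $a_0,\dots,a_J$, and some extra randomness, all independent. Based on the type, the candidates' loads and the extra randomness, it either refuses the flow or gives it a label $\ell$ and offers it to $a_\ell$.

Suppose that the candidates' loads are independent with law $p$. Let $Q_p(\ell\mid T)$ be the probability of label $\ell$ given the type, and put
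$$H_p=\mathbb E\sum_{\ell=0}^JQ_p(\ell\mid T)\ln\frac1{Q_p(\ell\mid T)},$$
$$\lambda_p(i)=\rho\sum_{\ell=0}^J\mathbb P\{\text{label }\ell\mid a_\ell\text{ has load }i\}.$$
If the empirical load distribution is $p$, a server with load $i$ is offered flows at rate exactly $\lambda_p(i)$.

**Lemma 2.** *Fix $\rho$ and a local rule. Let $p$ be the stationary law of a birth–death chain with bounded birth rates $\lambda(i)$ and death rates $i$. Assume $\lambda_p\le\lambda$ on the support of $p$. Then there are schemes that never move a flow and have the following properties as $n\to\infty$.*

1. *$\limsup M_n/n\le\rho H_p$.*
2. *The discard probability tends to the refusal probability under $p$.*
3. *The loads are dominated by independent variables with law $p$. If $\lambda_p=\lambda$, the mean gap per server in this domination tends to zero.*

*Proof.* The controller applies the rule in a virtual system, whose empirical load distribution we denote by $\hat p$. A virtual server with load $i$ accepts an offered flow with probability $\min\{1,\lambda(i)/\lambda_{\hat p}(i)\}$. It also receives dummy flows, with exponential durations, at rate $(\lambda(i)-\lambda_{\hat p}(i))^+$.

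The virtual loads are then independent copies of the chain. Hence $\mathbb E\|\hat p-p\|_1\to0$ in stationarity. Moreover,
$$|\lambda_{\hat p}(i)-\lambda_p(i)|\le\rho J(J+1)\|\hat p-p\|_1.$$
Thus a vanishing fraction of the offers is rejected. If $\lambda_p=\lambda$, the number of dummies per server vanishes as well.

Give each labelled flow the cost $-\ln Q_p(\ell\mid T)$. Every label that can occur has positive probability under $p$, so these costs are bounded. The total cost of the labelled flows active at time $0$ equals
$$N\int_{-\infty}^0e^t\,\mathbb E_T\sum_\ell Q_{\hat p(t)}(\ell\mid T)\ln\frac1{Q_p(\ell\mid T)}\,dt$$
plus a martingale term of variance $O(N)$. Hence, for any $b>\rho H_p$, it is at most $nb$ with probability tending to one. Since Poisson arrivals see time averages, the same holds just after an arrival.

Now form $\lceil n^2e^{nb}\rceil$ tables. Each uses its own fresh hash value of the key to draw a label $\ell$ from $Q_p(\cdot\mid T)$, with any missing mass put on label $0$, and returns $a_\ell$. The virtual system does not use these hash values. Given a total cost of at most $nb$, the probability that no table reproduces all the labels is therefore at most $e^{-n^2}$.

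When the virtual system accepts a real flow, the controller switches to a table that reproduces all the labels. If the flow is not accepted, or no such table exists, it discards the flow and keeps the old table. No admitted flow is ever moved. Finally, let $b\downarrow\rho H_p$ slowly with $n$. ∎

## IV. Load Balancing with Asymptotically Perfect Stickiness

### Scheme (I): rank-based assignment of a hashed subset

A *rank rule* picks an index $\ell$ as a function of finitely many independent uniform ranks $U_1,\dots,U_d$. We require that a picked index stays picked when its own rank increases. High ranks will stand for low loads.

Let $H$ be the entropy of $\ell$, and define the *profile*
$$\varphi(s)=s-\mathbb P\{U_\ell\le s\}.$$
The density of $U_\ell$ is nondecreasing and at most $d$. So $\varphi$ is concave and Lipschitz, and vanishes at $0$ and $1$. For the power-of-$d$ policy, $\varphi(s)=s-s^d$ and $H=\ln d$. In general,
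$$0\le\varphi\le1-\max_a\mathbb P\{\ell=a\}\le H.\tag{3}$$

Let $\mathcal P$ be the convex hull of the functions $\varphi/H$ over all rank rules with $H>0$, and put
$$C_F=\inf_{\varphi\in\mathcal P}\int_0^1\frac{F(s)}{\varphi(s)}\,ds.$$
The power-of-two policy contributes $\varphi^0(s)=s(1-s)/\ln2$ to $\mathcal P$. Together with (3), this shows that $0<C_F<\infty$ for Lipschitz $F$.

Fix a convex combination $\varphi=\sum_k\omega_k\varphi_k/H_k\in\mathcal P$ and a large number $\sigma$. Scheme (I) applies rule $k$ to a hashed fraction $\omega_k/(\sigma H_k)$ of the keys. All other flows go to their first candidate. The next theorem shows that nothing more elaborate is needed.

**Theorem 2.** *Fix a Lipschitz imbalance function $F$. If $\rho,D\to\infty$ with $D=o(\sqrt\rho)$, then*
$$b_F(\rho,D)=(C_F+o(1))\,\frac\rho D.$$

*Proof.* **Lower bound.** Lemma 4 in Appendix C provides admissible scores for which $(\int\sqrt{FR'})^2$ is at least any prescribed number below $C_F$. By (1), counting only intact flows changes $D_F$ by $O(\epsilon_n\rho)$. For each $\rho$, take a nearly optimal sequence of schemes and a sufficiently large $n$, and apply Theorem 1.

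**Upper bound.** Fix a nonzero $\varphi\in\mathcal P$. Given a load distribution $p$ with full support and tails $s_i$, give each candidate with load $i$ an independent uniform rank in $(s_{i+1},s_i)$. Scheme (I) is then a local rule with $H_p=1/\sigma$ and
$$\lambda_p(i)=\rho\Big(1-\frac{\varphi(s_i)-\varphi(s_{i+1})}{\sigma p_i}\Big).$$
For large $\sigma$, these rates lie in $[\rho/2,2\rho]$.

Map a sequence of birth rates $\lambda\in[\rho/2,2\rho]^{\mathbb N}$ to its stationary law $p$, and then to $\lambda_p$. This map is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point, to which Lemma 2 applies with $\lambda_p=\lambda$.

Let $X$ have the fixed-point law. Summing $\lambda(i)p_i=(i+1)p_{i+1}$ over $i\ge k$ gives
$$\rho\big(s_k-\varphi(s_k)/\sigma\big)=\mathbb E[X;X>k].$$
Taking $k=0$ shows that $\mathbb EX=\rho$. Therefore
$$0\le p_k-\frac{\varphi(s_k)}\sigma=\frac{\mathbb E[X-\rho;X>k]}\rho\le\frac{\mathbb E|X-\rho|}\rho.\tag{4}$$

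By concavity, $\varphi(s)$ is at least a positive multiple of $s(1-s)$. The first inequality in (4) thus gives
$$\mathbb E|X-\rho|\le2\sum_ks_k(1-s_k)=O(\sigma).$$
The last inequality then gives $\max_kp_k\to0$ when $1\ll\sigma\ll\rho$. Since $F/\varphi$ is bounded and continuous on $(0,1)$,
$$\sum_{k\ge1}F(s_k)\le\sigma\sum_{k\ge1}\frac{F(s_k)}{\varphi(s_k)}\,p_k=\sigma\Big(\int_0^1\frac F\varphi+o(1)\Big).$$

Choose $\sigma=\theta D/\int(F/\varphi)$ with $0<\theta<1$. For large $\rho$, Lemma 2 yields $b_F\le\rho/\sigma$. Let $\theta\uparrow1$ and optimize over $\varphi$. ∎

**Corollary 1.** *For the mean load difference, $C_F=2\ln2$. In the regime of Theorem 2, the optimal table thus has $(2+o(1))/D$ bits per flow. It is attained by Scheme (I) with the power-of-two policy applied to a fraction $(2+o(1))/D$ of the keys.*

*Proof.* For $F(s)=2s(1-s)$, both $F/\varphi^0$ and $FR_{\rm I}'$ are identically $2\ln2$. Use the first identity in the upper bound above and the second in Theorem 1. ∎

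## V. Load Balancing with a Threshold and Stickiness Violation

We now impose a threshold $h>\rho$. By (1), the quantity
$$\Gamma=h-(1-\epsilon)\rho$$
is the mean number of slots per server that intact flows do not occupy.

### Scheme (II): headroom-ratio assignment

We first describe the scheme for $\epsilon=0$. A server with $i$ flows has *headroom* $y=h-i$. In essence, a flow is diverted from a server with headroom $y$ to one with headroom $z$ when $z/y-y/z$ exceeds a hashed threshold that is uniform on $[0,\Gamma]$. The precise rule includes some small corrections.

Fix $\theta\in(0,1)$, and put
$$\sigma=\frac{2\theta\Gamma}{\sqrt\pi},\qquad v(y)=\min\{y+\sigma^{1/2},\sigma^{5/4}\},\qquad\mu(y)=\frac{2v(y)}{\sigma^2}-\frac1{v(y)}.$$
Consider the chain on $\{0,\dots,h\}$ that steps up from $y$ at rate $h-y$, and steps down from $y\ge1$ at rate $\rho(1+\mu(y))$. Let $Y$ have its stationary law $\nu$, and set
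$$\bar\mu=\mathbb E[\mu(Y)\mid Y\ge1],\qquad\bar v=\mathbb E[v(Y);Y\ge1].$$
Define $\kappa(y,z)=0$ if $yz=0$, and otherwise
$$\kappa(y,z)=\frac1{\bar v}\Big[\frac{v(y)}{v(z)}-\frac{v(z)}{v(y)}+\bar\mu\,(v(y)-v(z))\Big].$$

A key provides a uniform variable $U$ and candidates with headrooms $y_0,\dots,y_J$. The label is chosen as follows.

- If $U<\kappa(y_1,y_0)$, the label is $1$.
- Otherwise, if $y_0\ge1$, the label is $0$.
- Otherwise, the label is the first $\ell\ge2$ with $y_\ell\ge1$. If there is none, the flow is refused.

The type is the position of $U$ among the finitely many values of $\kappa$. No flow is ever offered to a full server.

**Theorem 3.** *Let $\rho\to\infty$, and let the integer $h>\rho$ and $\epsilon\in[0,1)$ vary so that $\Gamma\to\infty$ and $\Gamma=o(\sqrt\rho)$. Then*
$$b(\rho,h,\epsilon)=(\pi+o(1))\,\frac{\rho}{h-(1-\epsilon)\rho}.$$
*The upper bound is attained by schemes whose discard probability vanishes as $n\to\infty$. For $\epsilon=0$, these schemes never move a flow.*

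*Proof.* **Lower bound.** Take $F(s)=1-s$ for $s>0$, and $F(0)=0$. This is an imbalance function. For intact flows, (1) gives
$$D_F\le\sum_{i=1}^h(1-s_i)=h-(1-\epsilon_n)\rho,$$
which is at most $\Gamma+1$ for large $n$. In particular, $\epsilon_n\rho\le\Gamma+1$. The substitution $s=1-e^{-t}$ gives
$$\int_0^1\sqrt{FR_{\rm II}'}=\int_0^\infty t^{-1/2}e^{-t}\,dt=\sqrt\pi.$$
The lower bound now follows from Theorem 1 and Lemma 1.

**Upper bound for $\epsilon=0$.** Let $W$ be a Rayleigh variable with $\mathbb P\{W>x\}=e^{-x^2}$. In Appendix D we show that $Y/\sigma$ and $v(Y)/\sigma$ converge to $W$ in distribution and in all positive moments, and that
$$\nu(0)=O(\sigma^{-3/2}),\qquad\mathbb E\big(\sigma/v(Y)\big)^{3/2}=O(1).\tag{5}$$
In particular, $\mathbb EY\sim\bar v\sim\theta\Gamma$.

Equating the mean up and down rates of the chain gives
$$(1-\nu(0))(1+\bar\mu)=1+(\Gamma-\mathbb EY)/\rho.$$
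Hence, for large $\rho$,
$$\frac{\nu(0)}{1-\nu(0)}\le\bar\mu=o(1/\sigma).\tag{6}$$
It follows that $\max|\kappa|=O(\sigma^{-1/4})$, which is eventually below one.

The kernel $\kappa$ is antisymmetric. For $y,z\ge1$ it satisfies
$$\bar v\,\kappa(y,z)=(\mu(y)-\bar\mu)v(z)-(\mu(z)-\bar\mu)v(y),$$
so $\sum_z\nu(z)\kappa(y,z)=\mu(y)-\bar\mu$. Under $\nu$, a server with headroom $y\ge1$ is thus offered flows at rate
$$\rho\Big(1+\mu(y)-\bar\mu+\sum_{j=1}^{J-1}\nu(0)^j\Big)\le\rho(1+\mu(y)),$$
by (6). So Lemma 2 applies, with refusal probability $\nu(0)^J$.

It remains to bound the entropy. For every $J$, it is at most its value for $J=\infty$. The label is determined by $\mathbf 1\{\ell=1\}$ and the geometric variable $(\ell-1)^+$. Write $H_2$ for the binary entropy in nats, and let $Y'$ be an independent copy of $Y$. Then
$$H_p\le\frac1{\bar v}\int_0^\infty H_2\big(\mathbb P\{\bar v\kappa(Y',Y)>t\}\big)\,dt+\frac{H_2(\nu(0))}{1-\nu(0)}.\tag{7}$$
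The last term is $o(1/\sigma)$ by (5).

The symmetric variable $\bar v\kappa(Y',Y)$ converges in distribution to $W'/W-W/W'$, where $W'$ is an independent copy of $W$. By (5) and (6), its absolute moment of order $3/2$ is bounded. The integrand in (7) is therefore dominated by the integrable function $H_2(\min\{1/2,Ct^{-3/2}\})$.

Substitute $t=x-1/x$ and use $\mathbb P\{W'/W>x\}=1/(1+x^2)$. The integral in (7) converges to
$$\begin{aligned}\int_1^\infty H_2\Big(\frac1{1+x^2}\Big)(1+x^{-2})\,dx&=\int_0^\infty H_2\Big(\frac1{1+x^2}\Big)dx\\&=\int_0^\infty\Big[\ln(1+x^{-2})+\frac{2\ln x}{1+x^2}\Big]dx=\pi.\end{aligned}$$
Thus $H_p\le(\pi+o(1))/(\theta\Gamma)$, uniformly in $J$. Let $J\to\infty$ slowly with $n$, and finally let $\theta\uparrow1$.

**Upper bound for $\epsilon>0$.** Declare a hashed fraction $\epsilon$ of the keys *mobile*. Treat the other flows as above, with $(1-\epsilon)\rho$ in place of $\rho$. This costs at most $(\pi+o(1))\rho/\Gamma$ nats per server. We place the mobile flows in the remaining slots with an auxiliary table.

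At an arrival, the number of active flows is at most $nh$ with probability tending to one. In that case, let $m$ be the number of active mobile flows. Choose integers $k_a\ge0$ with sum $m$, such that $k_a$ plus the number of non-dummy flows at virtual server $a$ is at most $h$.

For every nonzero $k\in\{0,\dots,h\}^n$, provide $\lceil(3\sqrt h)^n\rceil$ auxiliary tables. Each uses a fresh hash value to send a key to server $a$ with probability proportional to $k_a$. By Stirling's bounds, each realizes the counts $k$ exactly with probability
$$m!\prod_a\frac{(k_a/m)^{k_a}}{k_a!}\ge(e\sqrt h)^{-n}.$$
All of them fail with probability at most $\exp(-(3/e)^n)$.

At each arrival, the controller updates both tables if it can. Otherwise it discards the new flow and changes nothing. The threshold is respected, and only mobile flows are moved. The auxiliary table costs $O(\ln h)=o(\rho/\Gamma)$ nats per server. ∎

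**Price of stickiness.** In this regime the table needs about $4.53/\Gamma$ bits per flow. The threshold and the violation probability enter only through $\Gamma$. To leading order, giving up stickiness for a fraction $\epsilon$ of the flows saves as much memory as adding $\epsilon\rho$ slots to every server.

## VI. Conclusion

We have determined the leading constant of the smallest sticky forwarding table when the permitted load variation is large but $o(\sqrt\rho)$. The lower bound covers arbitrary tables, including bin tables under any re-allocation rule.

The results are information-theoretic. Our tables come from random coding, and we make no claim about update times. The constants remain open when the load variation is bounded, and when it is of order $\sqrt\rho$, as in the experiments of [1] with $\rho=150$ and $h=160$.

## Appendix

### A. Proof of Theorem 1

We first show that a small table forces the destination of most keys to be predictable from its recent time average. We then attach independent scores to the servers. Predictability limits the score that arriving flows can collect, while balance requires them to collect a definite amount.

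Let $X_a(t)$ be the number of intact flows at server $a$, and put $\tilde X_a=X_a-\rho$. Let $V_a$ count the intact flows at $a$ that are moved or discarded. A flow discarded on arrival counts as an arrival and a simultaneous violation. The arrival rate at $a$ is $\lambda_a(t)=N\,\mathrm{Leb}\{x:g_t(x)=a\}$. Put
$$S=\frac1n\sum_a\mathbb E|\tilde X_a|,\qquad\Lambda=\frac1N\sum_a\mathbb E(\rho-\lambda_a)^+.$$
By (1), $\epsilon\rho\le S$.

For $\delta\in(0,1/2)$, let $\tau=\delta^2/4$ and $\psi(u)=\delta+(1-\delta)u$. Define the probability vectors
$$P_t(x,a)=\frac1\tau\int_{-\infty}^te^{-(t-s)/\tau}\,\mathbf 1\{g_s(x)=a\}\,ds.$$

**Lemma 3.** *Let $\eta=M/N+\epsilon\ln(2/\delta^2)$. Every scheme satisfies*
$$\mathbb E\int_0^1-\ln\psi\big(P_t(x,g_t(x))\big)\,dx\le\eta,\tag{8}$$
$$\Lambda\le2\eta+(2+2/\tau)S/\rho+(\tau\rho)^{-1/2}.\tag{9}$$

*Proof.* For a fixed table $f$, define the predictable weight
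$$W_f(s,x)=\begin{cases}1/\psi(P_s(x,g_s(x))),&g_s(x)=f(x),\\ \delta/2,&\text{otherwise.}\end{cases}$$
Fix $x$, and write $u_s=P_s(x,f(x))$ and $v_s=\mathbf 1\{g_s(x)=f(x)\}$. Then $\tau u_s'=v_s-u_s$ almost everywhere. Direct expansion gives
$$W_f-1=(v-u)\Big(\frac1{\psi(u)}-\delta\Big)+\delta(1-u)\Big(1-\frac1{\psi(u)}\Big)-\frac\delta2(1-v).$$
The second term is nonpositive. The first equals $-\tau\frac d{ds}\Phi(u_s)$, where
$$\Phi(u)=\int_u^1\Big(\frac1{\psi(w)}-\delta\Big)dw\in[0,(1-u)/\delta].$$
Integration by parts and Fubini's theorem give
$$\begin{aligned}-\tau\int_{-\infty}^0e^s\,d\Phi(u_s)&\le\frac\tau\delta\int_{-\infty}^0e^s(1-u_s)\,ds\\&\le\frac{\tau}{\delta(1-\tau)}\int_{-\infty}^0e^s(1-v_s)\,ds.\end{aligned}$$
The last coefficient is at most $\delta/2$. Hence, on every sample path,
$$\int_{-\infty}^0e^s\big(W_f(s,x)-1\big)\,ds\le0.\tag{10}$$

Enlarge the filtration by revealing each duration on arrival. The weights remain predictable. The arrival times and keys of the flows active at time $0$ form a Poisson process of intensity $Ne^s\,ds\,dx$ in this filtration. Let $\Pi_f$ be the product of $W_f$ over these flows. The exponential martingale of the Poisson process gives
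$$\mathbb E\Big[\Pi_f\exp\Big(-N\iint e^s(W_f-1)\,ds\,dx\Big)\Big]\le1.$$
By (10), $\mathbb E\Pi_f\le1$. For the table $f_0$ in use at time $0$, Jensen's inequality then yields
$$\mathbb E\ln\Pi_{f_0}\le\ln\sum_{f\in\mathcal T}\mathbb E\Pi_f\le M.$$

Every intact flow has $f_0(x)=g_s(x)$, and so contributes $-\ln\psi(P_s(x,g_s(x)))$ to $\ln\Pi_{f_0}$. Every other active flow contributes at least this amount minus $\ln(2/\delta^2)$. Compensation, stationarity and (1) now give (8).

For (9), let $k(s)=e^{s/\tau}/\tau$ for $s\le0$, and put
$$\hat\lambda_a=\int k\lambda_a\,ds=N\int P_0(x,a)\,dx.$$
Since $1-u\le-2\ln\psi(u)$, (8) implies
$$\sum_a\mathbb E(\lambda_a(0)-\hat\lambda_a)^+\le N\,\mathbb E\int\big(1-P_0(x,g_0(x))\big)dx\le2\eta N.$$
Write $dX_a=(\lambda_a-X_a)\,ds-dV_a+d\mathcal M_a$, where the martingale $\mathcal M_a$ has predictable variation rate $\lambda_a+X_a$. Integrating against $k$ gives
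$$\hat\lambda_a-\rho=\frac{\tilde X_a(0)}\tau+\Big(1-\frac1\tau\Big)\int k\tilde X_a\,ds+\int k\,dV_a-\int k\,d\mathcal M_a.$$
Consequently,
$$\frac1n\sum_a\mathbb E|\hat\lambda_a-\rho|\le(2+2/\tau)S+\sqrt{\rho/\tau}.$$
Finally, $\sum_a\lambda_a=N$ implies $\sum_a(\rho-\lambda_a)^+=\sum_a(\lambda_a-\rho)^+$. This proves (9). ∎

We now prove the theorem. Fix $\theta\in(0,1)$ and $\gamma\in(0,1/2)$, and put
$$q=\sqrt{F/R'},\qquad K=\int_\gamma^{1-\gamma}\sqrt{FR'},\qquad\sigma=D/K.$$
By concavity, $F(s)$ is at least a positive multiple of $s(1-s)$. With $s_i$ referring to intact flows,
$$S\le2\sum_is_i(1-s_i)+\epsilon\rho=O(\sigma).$$
Hence both $S/\rho$ and $\epsilon$ are $o(1/\sigma)$. By passing to a subsequence we may assume $M/N=O(1/\sigma)$, as otherwise there is nothing to prove. For any fixed $\delta$, we then have $\eta=M/N+o(1/\sigma)$ and $\Lambda=o(1)$.

**Step 1: a reference chain.** Set $t_0=0$ and $t_1=\gamma$. Continue with $t_{z+1}=t_z+q(t_z)/\sigma$ up to the first index $j$ with $t_j\ge1-\gamma$, and set $t_{j+1}=1$.

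For $0\le z\le j$, let $w_z=t_{z+1}-t_z$, and let $R_z$ be the average of $R-\int R$ over $(t_z,t_{z+1})$. Then $\sum_zw_zR_z=0$. Also, $R_j-R_0\le L$ for a constant $L$ and all large $\sigma$. Define $c_0=c_{j+1}=0$ and
$$c_z=\frac{\theta F(t_z)}{\sigma^2(R_z-R_{z-1})},\qquad1\le z\le j.$$

By uniform continuity on compact subintervals, we have uniformly in $1\le z\le j$
$$R_z-R_{z-1}\ge(1-o(1))\frac{R'(t_z)q(t_z)}\sigma,\qquad\min\{w_{z-1},w_z\}\ge(1-o(1))\frac{q(t_z)}\sigma.$$
The two long end cells only strengthen these inequalities. Since $F=R'q^2$ and $\theta<1$, the numbers $u_z=c_{z+1}/w_z$ and $d_z=c_z/w_z$ eventually lie in $[0,1]$.

The chain $Z$ with up rates $\rho u_z$ and down rates $\rho d_z$ is reversible with law $w$. Define
$$A_z=u_z(R_{z+1}-R_z)-d_z(R_z-R_{z-1})=\theta\,\frac{F(t_{z+1})-F(t_z)}{\sigma^2w_z},$$
$$B_z=u_z(R_{z+1}-R_z)+d_z(R_z-R_{z-1})=\theta\,\frac{F(t_{z+1})+F(t_z)}{\sigma^2w_z}.$$
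By telescoping and a Riemann sum,
$$\mathbb EA_Z=0,\qquad\max_zB_z=O(1/\sigma),\qquad\mathbb EB_Z=\frac{2\theta K+o(1)}\sigma.\tag{11}$$

The $A_z$ are the slopes of the linear interpolation of the concave function $\theta F/\sigma^2$. They are nonincreasing, and the interpolation lies below the function. So any event $\mathcal E$, however it depends on $Z$, satisfies
$$\mathbb E[A_Z;\mathcal E]\le\theta F(\mathbb P\{\mathcal E\})/\sigma^2.\tag{12}$$

**Step 2: coupling to the servers.** At time $0$, give each server an independent state $Z_a(0)$ with law $w$, independent of the past. These states do not affect the scheme. They evolve as follows.

- At an arrival to $a$, the state steps down with probability $d_{Z_a}\min\{1,\rho/\lambda_a\}$. It also steps down spontaneously at rate $d_{Z_a}(\rho-\lambda_a)^+$.
- When an intact flow at $a$ expires, the state steps up with probability $u_{Z_a}\min\{1,\rho/X_a\}$. It also steps up spontaneously at rate $u_{Z_a}(\rho-X_a)^+$.

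The total jump intensities are $\rho d_{Z_a}$ and $\rho u_{Z_a}$, and no two states jump together. Hence, given the past of the scheme at time $0$, the $Z_a$ are independent stationary copies of $Z$. Write $r_a(t)=R_{Z_a(t)}$.

**Step 3: arrivals collect little score.** Let $u_*=e^{-2L}$. We claim that every probability vector $\alpha$ on the servers satisfies
$$\mathbb E\max_a\{r_a(t)+\ln\max(\alpha_a,u_*)\}\le0.\tag{13}$$
If all $\alpha_a<e^{-L}$, every term is nonpositive. Otherwise, the terms with $\alpha_a<u_*$ are dominated by the term with the largest $\alpha_a$. In that case (13) follows from (2) and conditional Jensen.

Choose $\delta$ so small that $1-(1-2\delta)(1-u_*)\le u_*^\theta$. By concavity of $u^\theta$,
$$1-(1-2\delta)(1-u)\le\max(u,u_*)^\theta,\qquad0\le u\le1.$$
Put $t_*=\delta\tau$. For $0\le t\le t_*$ we have $1-P_t\ge(1-\delta)(1-P_0)$, and therefore $\psi(P_t)\le\max(P_0,u_*)^\theta$. It follows that
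$$\theta r_{g_t(x)}(t)\le-\ln\psi\big(P_t(x,g_t(x))\big)+\theta\max_a\{r_a(t)+\ln\max(P_0(x,a),u_*)\}.$$
The scores are independent of $P_0$. Integrating over $x$ and using (8) and (13), we obtain
$$\frac1N\sum_a\mathbb E[\lambda_a(t)r_a(t)]\le\frac\eta\theta.\tag{14}$$

**Step 4: balance requires score.** Apply the product rule to $r_a\tilde X_a$. An arrival raises $X_a$ and may lower $r_a$, while an expiry does the opposite. These common jumps contribute a drift of at most
$$-B_{Z_a}\big(\rho-(\rho-\lambda_a)^+-|\tilde X_a|\big).$$
Each violation changes the product by at most $L$. Therefore
$$\begin{aligned}\mathbb E\big[r_a\tilde X_a\big]_0^{t_*}\le{}&\mathbb E\int_0^{t_*}\big[\rho\tilde X_aA_{Z_a}+r_a(\lambda_a-X_a)\big]dt+L\,\mathbb EV_a(0,t_*]\\&-\mathbb E\int_0^{t_*}B_{Z_a}\big(\rho-(\rho-\lambda_a)^+-|\tilde X_a|\big)dt.\end{aligned}$$

Sum over $a$ and divide by $Nt_*$. The left side and the violation term are $O(S/\rho)=o(1/\sigma)$. So is the term with $r_aX_a$, since $\mathbb Er_a=0$. For a uniformly chosen server, (11) and (12) give
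$$\mathbb E[\tilde XA_Z]=\sum_{i\ge1}\mathbb E[A_Z;X\ge i]\le\frac{\theta D}{\sigma^2}.$$
Combining this with (11), (14) and $\Lambda=o(1)$, we find
$$\frac\eta\theta\ge\frac{2\theta K}\sigma-\frac{\theta D}{\sigma^2}-o(1/\sigma)=\frac{\theta K^2-o(1)}D.$$
Thus $\liminf MD/N\ge\theta^2K^2$. Let $\theta\uparrow1$ and $\gamma\downarrow0$. ∎

### B. Proof of Lemma 1

Let $r,r'$ be independent copies of $R(U_1)$. For $\alpha\ge\alpha'>0$ with $\alpha+\alpha'=1$, put
$$r^*=\max\{r+\ln\alpha,\;r'+\ln\alpha'\},\qquad\Delta(y)=\mathbb P\{r^*>y\}-\mathbb P\{r>y\}.$$
We show that $\mathbb Er^*\le\mathbb Er$, that $\Delta$ changes sign at most once, and that $\Delta(y)<0$ for large $y$. Together these give
$$\mathbb E\max(x,r^*)-\mathbb E\max(x,r)=\int_x^\infty\Delta\le0\quad\text{for all }x\ge-\infty.$$
So merging two coordinates of the probability vector cannot decrease the left side of (2). Repeated merging proves (2).

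**Score $R_{\rm II}$.** Here $e^r$ is standard exponential. With $t=e^y$,
$$\Delta=-e^{-t}+e^{-t/\alpha}+e^{-t/\alpha'}-e^{-t/(\alpha\alpha')}.$$
By Descartes' rule of signs for exponential sums, this has at most two real zeros, and one of them is $t=0$. It is negative for large $t$. Frullani's formula gives $\mathbb Er^*-\mathbb Er=\int_0^\infty\Delta\,dt/t=\ln\alpha-\ln\alpha=0$.

**Score $R_{\rm I}$.** Let $c=\ln2$ and $z=e^{-y/c}$. Then
$$\frac1{\mathbb P\{r\le y\}}=1+z,\qquad\frac1{\mathbb P\{r^*\le y\}}=(1+\alpha^{1/c}z)(1+\alpha'^{1/c}z).$$
So $\Delta$ has the sign of $\alpha^{1/c}+\alpha'^{1/c}-1+(\alpha\alpha')^{1/c}z$. Since $c<1$, the sign conditions hold.

Put $t=\log_2(\alpha/\alpha')$. The variable $r/c$ has the logistic distribution function $\Psi$, which satisfies
$$\Psi(y+t)-\Psi(y)=(e^t-1)\Psi(y)(1-\Psi(y+t)).$$
Integrating over $y$ gives $\mathbb E((r'-r)/c-t)^+=t/(e^t-1)$. With $u=t/2$, we obtain
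$$\frac{\mathbb Er-\mathbb Er^*}c=\log_2(1+2^{-t})-\frac t{e^t-1}=1+\frac{\ln\cosh cu}c-u\coth u.\tag{15}$$

For $u^2\le3/2$, use the standard bounds
$$\ln\cosh x\ge\frac{x^2}2-\frac{x^4}{12},\qquad u\coth u\le1+\frac{u^2}3-\frac{u^4}{45}+\frac{2u^6}{945}.$$
They show that (15) is at least $u^2(0.01324-0.00553u^2-0.00212u^4)\ge0$.

For $t\ge\sqrt6$, use $\ln(1+x)\ge x/(1+x/2)$. It then suffices that
$$c\,t\,e^{-(1-c)t}\le\frac{1-e^{-t}}{1+2^{-t-1}}.$$
The left side is at most $c/(e(1-c))<0.832$. The right side is increasing and exceeds $0.836$ at $t=\sqrt6$. ∎

### C. Scheme (I): a matching score

**Lemma 4.** *For every Lipschitz imbalance function $F$ and every $\delta>0$, there is an admissible score with $(\int\sqrt{FR'})^2\ge C_F/(1+\delta)$.*

*Proof.* By (3), the members of $\mathcal P$ are concave with values in $[0,1]$. Their closure $\bar{\mathcal P}$ under locally uniform convergence on $(0,1)$ is compact and convex. Since $F/\varphi^0$ is bounded, the functional
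$$\varphi\mapsto\int\frac F{\varphi+\delta\varphi^0}$$
is continuous on $\bar{\mathcal P}$. Let $\varphi^*$ minimize it, and put $q=\varphi^*+\delta\varphi^0$ and $I=\int F/q$. Approximating $\varphi^*$ from $\mathcal P$ shows that $(1+\delta)I\ge C_F$.

Any $\varphi\in\mathcal P$ is at most a multiple of $\varphi^0$. We may therefore differentiate the functional from $\varphi^*$ towards $\varphi$ under the integral sign. Minimality gives
$$\int\frac{F\varphi}{q^2}\le\int\frac{F\varphi^*}{q^2}\le I.$$
Define $R$ by $R'=F/(Iq^2)$. Then $\int\sqrt{FR'}=\sqrt I$. Every rank rule, with profile $\varphi$ and entropy $H$, satisfies $\int\varphi R'\le H$. The power-of-two rule shows in particular that $R$ is integrable.

Given $\alpha$, consider the rank rule that maximizes $R(U_a)+\ln\alpha_a$. Integration by parts gives $\mathbb ER(U_\ell)-\int R=\int\varphi R'\le H$. Gibbs' inequality gives $\mathbb E\ln\alpha_\ell\le-H$. Adding the two proves (2). ∎

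### D. Scheme (II): the headroom distribution

Here $\Gamma=h-\rho$. Detailed balance gives
$$\frac{\nu(y)}{\nu(0)}=\prod_{j=1}^y\frac{1+(\Gamma+1-j)/\rho}{1+\mu(j)}.$$
Each numerator is at most $1+\Gamma/\rho=1+o(1/\sigma)$. Their product is $1+o(1)$ for $y=O(\sigma)$, since $\sigma^2=o(\rho)$.

For $y\le\sigma^{5/4}-\sigma^{1/2}$ we have $\sum_{j\le y}\mu(j)^2=O(\sigma^{-1/4})$. Hence, uniformly in this range,
$$\prod_{j=1}^y\frac1{1+\mu(j)}=(1+o(1))\,\sigma^{-1/2}v(y)\,e^{-y^2/\sigma^2}.$$
For larger $y$ we have $\mu(y)\ge\sigma^{-3/4}$, and so $\nu(y)/\nu(y-1)\le e^{-1/\sigma}$. Altogether,
$$\nu(y)/\nu(0)\le C\sigma^{-1/2}v(y)e^{-y/\sigma}\quad\text{for all }y.$$

Dominated convergence gives $\nu(0)\sim2\sigma^{-3/2}$, and shows that $Y/\sigma$ has the limiting density $2xe^{-x^2}$. It also follows that $\nu(y)\le C'\sigma^{-2}v(y)e^{-y/\sigma}$. This yields convergence of all positive moments of $Y/\sigma$ and $v(Y)/\sigma$, as well as
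$$\mathbb E\big(\sigma/v(Y)\big)^{3/2}\le C'\sum_y(\sigma v(y))^{-1/2}e^{-y/\sigma}=O(1).$$
This proves (5). ∎

## References

[1] Q. Liang and S. Borst, "Delay versus stickiness violation trade-offs for load balancing in large-scale data centers," arXiv:1703.10575, 2017.

[2] S. Shi, C. Qian, Y. Yu, X. Li, Y. Zhang and X. Li, "Concury: A fast and light-weighted software load balancer," arXiv:1908.01889, 2019.

[3] G. Mendelson, S. Vargaftik, D. H. Lorenz, K. Barabash, I. Keslassy and A. Orda, "Load balancing with JET: Just enough tracking for connection consistency," *Proc. CoNEXT*, 2021.

[4] N. Alon, O. Gurel-Gurevich and E. Lubetzky, "Choice-memory tradeoff in allocations," arXiv:0901.4056, 2009.

[5] D. Gamarnik, J. N. Tsitsiklis and M. Zubeldia, "A lower bound on the queueing delay in resource constrained load balancing," arXiv:1807.02882, 2018.

[6] R. Groot Koerkamp, S. Hermann, P. Sanders and S. Walzer, "Non-minimal $k$-perfect hashing: Tight lower bounds and an application to fast static hash tables," *Proc. ESA*, 2026; arXiv:2607.07257.

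[7] E. D. Demaine, F. Meyer auf der Heide, R. Pagh and M. Pătraşcu, "De dictionariis dynamicis pauco spatio utentibus," arXiv:cs/0512081, 2005.

[8] M. A. Bender, A. Conway, M. Farach-Colton, W. Kuszmaul and G. Tagliavini, "Tiny pointers," arXiv:2111.12800, 2021.

[9] Y. Peres, K. Talwar and U. Wieder, "The $(1+\beta)$-choice process and weighted balls-into-bins," *Proc. SODA*, 2010.

[10] J. B. Hreinsson, M. Krøyer and R. Pagh, "Storing a compressed function with constant time access," *Proc. ESA*, 2009.

[11] D. L. Neuhoff and R. K. Gilbert, "Causal source codes," *IEEE Trans. Inform. Theory*, vol. 28, 1982.

[12] J.-M. Bismut, "Conjugate convex functions in optimal stochastic control," *J. Math. Anal. Appl.*, vol. 44, 1973.
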